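# A short derivation of the maxbias curves of scale estimators based on subranges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maxbias curves of a scale estimator record how large and how small it can be made by a given fraction of arbitrary contamination. Croux and Haesbroeck (2001) gave these curves for interquantile ranges, trimmed standard deviations and the univariate Minimum Volume Ellipsoid (MVE) and Minimum Covariance Determinant (MCD) scales, at models with a positive, continuous, symmetric and unimodal density. Here all eight formulas are obtained, under the same assumption, from one elementary argument. It rests on the observation that a contaminated quantile function is the quantile function of the clean mass composed with a nondecreasing 1-Lipschitz map. The argument also gives the value of each explosion curve at its explosion breakdown point.

**Key words:** Breakdown point, Maxbias curve, Quantile function, Scale estimation, Spread order

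**AMS subject classifications:** 62F35, 62G35

## 1 Introduction

A simple way to protect a measure of dispersion against outliers is to compute it from a block of consecutive order statistics only. Two choices have to be made: which measure, and which block. If a proportion $\alpha$ of the sample is dropped at each end, the range and the standard deviation of the remaining block are the *$\alpha$-range* and the *$\alpha$-trimmed standard deviation*. If instead these two measures are minimized over all blocks holding a proportion $1-\alpha$ of the sample, one gets the univariate *MVE* and *MCD* scale estimators of Rousseeuw (1985).

The worst asymptotic behavior of these estimators is known at symmetric unimodal models. Huber (1981) treated the first two under symmetric contamination, and Martin and Zamar (1993) treated the MVE scale. Croux and Haesbroeck (2001) found the curves of the $\alpha$-range, the $\alpha$-trimmed standard deviation and the MCD scale under arbitrary contamination. They argue separately for each estimator, using three lemmas proved in a technical report (Croux and Haesbroeck 1999) and, for the MCD, a known property of the optimal interval.

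This paper gives a single self-contained proof of their Propositions 1 to 4. The formulas are theirs and Martin and Zamar's; the contribution is the proof. The idea is to follow how much *clean* mass has been passed as one runs through the quantiles of a contaminated distribution. This amount grows at speed at most one, and it falls behind by at most the fraction of contamination. These two facts bound the dispersion of any block, from above and from below, by that of a block of the model. It then suffices to know that blocks of the model become more dispersed as they move away from the center.

Section 2 states two lemmas and the four propositions. Section 3 compares the argument with earlier work, and Section 4 concludes. All proofs are in the Appendix.

## 2 Maxbias curves

### 2.1 Definition

The following assumption on the model distribution $F$ is in force everywhere.

**(F)** $F$ has a continuous density $f>0$ which is even and nonincreasing on $[0,\infty)$.

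Let $\mathcal F_\varepsilon$ be the set of all $G=(1-\varepsilon)F+\varepsilon H$, with $H$ an arbitrary distribution on $\mathbb R$. The *explosion* and *implosion maxbias curves* of a scale functional $S$ are

$$B^+(\varepsilon;S,F)=\sup_{G\in\mathcal F_\varepsilon}S(G),\qquad B^-(\varepsilon;S,F)=\inf_{G\in\mathcal F_\varepsilon}S(G).$$

The *breakdown point* is the infimum of the $\varepsilon$ for which $B^+=\infty$ or $B^-=0$. Since $\mathcal F_\varepsilon$ grows with $\varepsilon$, these two values persist once they are reached. For our functionals both are reached before $\varepsilon=1$, so we assume $0\le\varepsilon<1$.

It is convenient to measure probability levels from $1/2$. A *window* is a nonempty bounded open interval $W$, its length is $|W|$, and $W_L=(-L/2,L/2)$. Put

$$Q_G(t)=G^{-1}(\tfrac12+t),\qquad t\in W_1,$$

where $G^{-1}(p)=\inf\{y: G(y)>p\}$. Every $G\in\mathcal F_\varepsilon$ is strictly increasing, so $Q_G$ is continuous. The range and the sum of squares of a continuous nondecreasing function $Q$ over a window $W$ are

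$$r(Q,W)=\sup_{s,t\in W}\big(Q(t)-Q(s)\big),\tag{2.1}$$

$$v(Q,W)=\inf_{m\in\mathbb R}\int_W(Q(t)-m)^2\,dt=\frac1{|W|}\iint_{s,t\in W,\ s<t}\big(Q(t)-Q(s)\big)^2\,ds\,dt.\tag{2.2}$$

The last equality is the usual expression of a variance through pairwise differences. Infinite values are allowed. **The letter $D$ will stand for either $r$ or $v$.**

In this notation, the quantile definitions of the four functionals in Croux and Haesbroeck (2001) read

$$R_\alpha(G)=c_\alpha\, r(Q_G,W_{1-2\alpha}),\qquad S_\alpha^2(G)=\frac{d_\alpha}{1-2\alpha}\,v(Q_G,W_{1-2\alpha}),\tag{2.3}$$

$$\mathrm{MVE}_\alpha(G)=k_\alpha\inf_W r(Q_G,W),\qquad \mathrm{MCD}_\alpha^2(G)=\frac{l_\alpha}{1-\alpha}\inf_W v(Q_G,W).\tag{2.4}$$

The positive constants $c_\alpha,d_\alpha,k_\alpha,l_\alpha$ make each functional equal to 1 at $F$. The infima run over the windows $W\subset W_1$ of length $1-\alpha$. We admit the two windows that touch $\pm\frac12$. This does not affect the infima, because $r(Q_G,W)$ and, for fixed $m$, $\int_W(Q_G-m)^2$ vary continuously in $[0,\infty]$ with the position of $W$.

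### 2.2 Two comparison lemmas

The quantile function of the clean mass $(1-\varepsilon)F$ is

$$q(t)=F^{-1}\Big(\frac12+\frac t{1-\varepsilon}\Big),\qquad t\in W_{1-\varepsilon}.$$

Call a function of $t$ a *valley* if it is even and nondecreasing in $|t|$. By (F), $q$ is odd and $q'=1/\big((1-\varepsilon)f(q)\big)$ is a positive continuous valley. The first lemma therefore applies to $q$.

**Lemma 1.** *Let $Q$ be a function on $W_K$ whose derivative is a positive continuous valley, and let $0<L\le K$. Then $c\mapsto D(Q,W_L+c)$ is a valley on $|c|\le (K-L)/2$.*

The second lemma compares an arbitrary contaminated distribution with the clean mass.

**Lemma 2.** *For each $G\in\mathcal F_\varepsilon$ there is a number $a$ with $|a|\le\varepsilon/2$ such that every window $W\subset W_1$, of length $L$ say, satisfies*

(a) *$D(Q_G,W)\le D(q,W-a)$, provided $W-a\subset W_{1-\varepsilon}$;*

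(b) *$D(Q_G,W)\ge D(q,W_{L-\varepsilon})$, provided $L>\varepsilon$.*

### 2.3 Maxbias for the $\alpha$-range and $\alpha$-trimmed standard deviation

With the convention $F^{-1}(1)=\infty$, and whenever the arguments lie in $(0,1]$, write

$$y_1=F^{-1}\Big(\frac{\alpha}{1-\varepsilon}\Big),\qquad y_2=F^{-1}\Big(\frac{1-\alpha}{1-\varepsilon}\Big),\qquad y_3=F^{-1}\Big(\frac{1-\alpha-\varepsilon}{1-\varepsilon}\Big)=-y_1.$$

**Proposition 1.** *Under (F) and for $0<\alpha<\frac12$,*

$$B^+(\varepsilon;R_\alpha,F)=\begin{cases}c_\alpha(y_2-y_1)&\text{if }\varepsilon<\alpha\\ \infty&\text{otherwise,}\end{cases}\qquad B^-(\varepsilon;R_\alpha,F)=\begin{cases}c_\alpha(y_3-y_1)&\text{if }\varepsilon<1-2\alpha\\ 0&\text{otherwise.}\end{cases}$$

**Proposition 2.** *Under (F) and for $0<\alpha<\frac12$,*

$$B^+(\varepsilon;S_\alpha,F)^2=\begin{cases}\displaystyle\frac{d_\alpha(1-\varepsilon)}{1-2\alpha}\,\inf_m\int_{y_1}^{y_2}(y-m)^2\,dF(y)&\text{if }\varepsilon\le\alpha\\ \infty&\text{otherwise,}\end{cases}$$

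$$B^-(\varepsilon;S_\alpha,F)^2=\begin{cases}\displaystyle\frac{d_\alpha(1-\varepsilon)}{1-2\alpha}\int_{y_1}^{y_3}y^2\,dF(y)&\text{if }\varepsilon<1-2\alpha\\ 0&\text{otherwise.}\end{cases}$$

When it is finite, the infimum over $m$ is attained at the conditional mean $\frac{1-\varepsilon}{1-2\alpha}\int_{y_1}^{y_2}y\,dF(y)$.

### 2.4 Maxbias for the MVE and MCD scale estimators

With the same convention, write

$$z_+=F^{-1}\Big(\frac{2-\alpha-\varepsilon}{2(1-\varepsilon)}\Big),\qquad z_-=F^{-1}\Big(\frac{2-\alpha-2\varepsilon}{2(1-\varepsilon)}\Big).$$

The customary restriction $\alpha\le\frac12$ will not be needed.

**Proposition 3.** *Under (F) and for $0<\alpha<1$,*

$$B^+(\varepsilon;\mathrm{MVE}_\alpha,F)=\begin{cases}2k_\alpha z_+&\text{if }\varepsilon<\alpha\\ \infty&\text{otherwise,}\end{cases}\qquad B^-(\varepsilon;\mathrm{MVE}_\alpha,F)=\begin{cases}2k_\alpha z_-&\text{if }\varepsilon<1-\alpha\\ 0&\text{otherwise.}\end{cases}$$

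**Proposition 4.** *Under (F) and for $0<\alpha<1$,*

$$B^+(\varepsilon;\mathrm{MCD}_\alpha,F)^2=\begin{cases}\displaystyle\frac{l_\alpha(1-\varepsilon)}{1-\alpha}\int_{-z_+}^{z_+}y^2\,dF(y)&\text{if }\varepsilon\le\alpha\\ \infty&\text{otherwise,}\end{cases}$$

$$B^-(\varepsilon;\mathrm{MCD}_\alpha,F)^2=\begin{cases}\displaystyle\frac{l_\alpha(1-\varepsilon)}{1-\alpha}\int_{-z_-}^{z_-}y^2\,dF(y)&\text{if }\varepsilon<1-\alpha\\ 0&\text{otherwise.}\end{cases}$$

The breakdown points follow, and so does the "non regular" explosion pointed out by Croux and Haesbroeck (2001).

**Corollary.** *Under the same assumptions, $R_\alpha$ and $S_\alpha$ have breakdown point $\min(\alpha,1-2\alpha)$, while $\mathrm{MVE}_\alpha$ and $\mathrm{MCD}_\alpha$ have breakdown point $\min(\alpha,1-\alpha)$. As $\varepsilon\uparrow\alpha$, each explosion curve tends to its value at $\alpha$. For $S_\alpha$ and $\mathrm{MCD}_\alpha$, this value is finite if and only if $F$ has a finite second moment.*

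## 3 Comparison with earlier proofs

The only earlier derivation of Propositions 2 and 4 known to us is that of Croux and Haesbroeck (2001). Parts of our lemmas have counterparts there. Lemma 2(a) for the central window corresponds to their Lemma 2. The monotonicity in Lemma 1 appears, separately for the range and the variance, in their proofs of Propositions 1 and 2. The savings come from the Lipschitz reparametrization, which proves Lemma 2 for *all* windows, in both directions and for both measures of dispersion.

* **Contamination is not reduced to a special form.** The earlier proof first replaces $H$ by two point masses, and it carries correction weights for atoms at the ends of the subrange. Here an atom is just an interval on which the reparametrization is constant.

* **Nothing has to be known about the optimal MCD interval.** The earlier proof rewrites the MCD using the fact that the mean over this interval is its midpoint (Butler et al. 1993). It then needs a third lemma on second moments about a moving midpoint. Here Lemma 2(b) bounds every window from below, and Lemma 2(a) supplies one good window.

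* **The position of that interval requires no case analysis.** To show that the MCD explosion bound is sharp, the earlier proof uses a distant point mass and distinguishes three positions of the interval relative to it. We contaminate with a stretched copy of $F$. The mixture again satisfies (F), so its best window is the central one by Lemma 1. This also covers $\varepsilon>\alpha=\frac12$, where a single point mass makes the MCD vanish rather than explode.

Several ingredients are classical. Comparing distributions through their quantile increments is the spread order of Bickel and Lehmann (1979). That order and pairwise differences were used by Mailhot (1987) and Chen (2011) to compare variances over nested intervals under log-concavity. The fact about moving integrals behind Lemma 1 is an elementary one-dimensional form of the inequality of Anderson (1955). Mixing a distribution with a stretched copy of itself goes back to Tukey (1960), and widely spread contamination is a familiar device for estimators based on pairwise differences (cf. Rousseeuw and Croux 1993). No result from these papers is assumed in the proofs.

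## 4 Conclusion

Under (F), the nondegenerate part of each of the eight curves is obtained from the range or the sum of squares of $q$ over a single window. Inliers shorten the central window by $\varepsilon$. Outliers shift it by $\varepsilon/2$, unless the estimator is free to choose its window, in which case it can undo the shift. The argument depends on the ordering of the real line and gives no information on the multivariate MVE and MCD estimators.

## 5 Appendix

**Proof of Lemma 1:** If $w\ge0$ is a continuous valley on a centered window, then the moving integral $c\mapsto\int_{W_\ell+c}w$ is a valley. Indeed, it is even, its derivative $w(c+\ell/2)-w(c-\ell/2)$ is nonnegative for $c\ge0$, and its values at the two extreme positions are limits of interior values.

Taking $w=Q'$ shows that $x\mapsto r(Q,W_h+x)$ is a valley for every $h\le K$. This is the claim for $D=r$. For $D=v$, substitute $h=t-s$ and $x=(s+t)/2$ in (2.2):

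$$v(Q,W_L+c)=\frac1L\int_0^L\Big(\int_{W_{L-h}+c}r(Q,W_h+x)^2\,dx\Big)\,dh.$$

Each inner integral is again a moving integral of a valley, hence a valley in $c$. $\square$

**Proof of Lemma 2:** Put $Q=Q_G$ and $a=G(0)-\frac12=\varepsilon\big(H(0)-\frac12\big)$, so that $|a|\le\varepsilon/2$. Write

$$Q=q\circ u,\qquad\text{where}\quad u(t)=(1-\varepsilon)\big(F(Q(t))-\tfrac12\big).$$

The function $u$ is nondecreasing. Since $G$ is strictly increasing, $Q(a)=0$, and so $u(a)=0$.

For $s<t$, consider the interval with endpoints $Q(s)$ and $Q(t)$. Its mass under $(1-\varepsilon)F$ is $u(t)-u(s)$. Its mass under $G$ is at most $t-s$ if it is taken open, and at least $t-s$ if it is taken closed. The measure $G-(1-\varepsilon)F$ is nonnegative with total mass $\varepsilon$, so

$$t-s-\varepsilon\ \le\ u(t)-u(s)\ \le\ t-s.\tag{5.1}$$

In particular $u$ is Lipschitz, with $0\le u'\le1$ almost everywhere, and $Q$ is locally Lipschitz.

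(a) By (5.1), $|u(t)|\le|t-a|$. Since $q'$ is a valley,

$$Q'(t)=q'(u(t))\,u'(t)\le q'(t-a)\qquad\text{for almost all }t\in W.$$

Thus $0\le Q(t)-Q(s)\le q(t-a)-q(s-a)$ for $s<t$ in $W$. Insert this in (2.1) and (2.2).

(b) By (5.1), the interior $J$ of $u(W)$ is a window in $W_{1-\varepsilon}$ of length at least $L-\varepsilon$. We have $r(Q,W)=r(q,J)$ and, for every $m$,

$$\int_W(Q-m)^2\ \ge\ \int_W(q\circ u-m)^2\,u'\ =\ \int_J(q-m)^2 .$$

Hence $D(Q,W)\ge D(q,J)$. Shortening $J$ to length $L-\varepsilon$ does not increase $D(q,J)$, by (2.1) and the first expression in (2.2). By Lemma 1, neither does centering the shortened window. $\square$

**Proof of Propositions 1 to 4:** Fix $0<L<1$, and let

$$C(G)=D(Q_G,W_L),\qquad M(G)=\inf\{D(Q_G,W):W\subset W_1,\ |W|=L\}$$

be the central and the minimal dispersion. We show that, over $G\in\mathcal F_\varepsilon$,

$$\inf C=\inf M=D(q,W_{L-\varepsilon})\quad\text{if }\varepsilon<L,\quad\text{and }0\text{ otherwise},\tag{5.2}$$

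$$\sup C=D(q,W_L+\varepsilon/2)\quad\text{if }L+2\varepsilon\le1,\quad\text{and }\infty\text{ otherwise},\tag{5.3}$$

$$\sup M=D(q,W_L)\quad\text{if }L+\varepsilon\le1,\quad\text{and }\infty\text{ otherwise}.\tag{5.4}$$

In view of (2.3) and (2.4), these are the four propositions. Indeed, if $q$ maps a window $J$ onto $(x_1,x_2)$, then

$$r(q,J)=x_2-x_1,\qquad v(q,J)=(1-\varepsilon)\inf_m\int_{x_1}^{x_2}(y-m)^2\,dF(y),$$

and $m=0$ is optimal when $x_1=-x_2$. For $L=1-2\alpha$, the windows in (5.2) and (5.3) are mapped onto $(y_1,y_3)$ and $(y_1,y_2)$. For $L=1-\alpha$, those in (5.2) and (5.4) are mapped onto $(-z_-,z_-)$ and $(-z_+,z_+)$. At $\varepsilon=\alpha$ we have $y_2=z_+=\infty$, so the two ranges are infinite there.

*Implosion.* For $\varepsilon<L$, Lemma 2(b) gives $C(G)\ge M(G)\ge D(q,W_{L-\varepsilon})$. Now let $H$ be the point mass at 0. Then $Q_G(t)=0$ for $|t|\le\varepsilon/2$, and $Q_G(t)=\operatorname{sign}(t)\,q(|t|-\varepsilon/2)$ otherwise. Since $Q_G$ and $q$ are odd, $C(G)$ equals $D(q,W_{L-\varepsilon})$ if $\varepsilon<L$, and 0 otherwise. This proves (5.2).

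*Explosion, upper bounds.* Let $a$ be as in Lemma 2. If $L+2\varepsilon\le1$, then $W_L-a\subset W_{1-\varepsilon}$, and Lemmas 2(a) and 1 give

$$C(G)\le D(q,W_L-a)\le D(q,W_L+\varepsilon/2).$$

If $L+\varepsilon\le1$, then $W_L+a\subset W_1$ and $W_L\subset W_{1-\varepsilon}$, and Lemma 2(a) gives

$$M(G)\le D(Q_G,W_L+a)\le D(q,W_L).$$

*Explosion, sharpness.* Let $G_n=(1-\varepsilon)F+\varepsilon H_n$, where the distribution functions $H_n$ tend pointwise to a constant $\theta$. With $b=\varepsilon(\frac12-\theta)$, we have $G_n(y)-\frac12\to q^{-1}(y)-b$ for every $y$. This limit is continuous and strictly increasing in $y$. Therefore

$$Q_{G_n}(t)\to q(t+b)\ \text{ if }t+b\in W_{1-\varepsilon},\qquad |Q_{G_n}(t)|\to\infty\ \text{ otherwise}.$$

Suppose that $W_L+b$ meets $W_{1-\varepsilon}$. Passing to the limit in the increments, directly in (2.1) and by Fatou's lemma in (2.2), gives

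$$\liminf_n C(G_n)\ \ge\ \begin{cases}D(q,W_L+b)&\text{if }W_L+b\subset W_{1-\varepsilon}\\ \infty&\text{otherwise.}\end{cases}\tag{5.5}$$

In the second case we used that $Q_{G_n}$ converges on one subinterval of $W_L$ and diverges on another.

For (5.3), let $H_n$ be the point mass at $n$, so that $b=\varepsilon/2$. If $\varepsilon<\frac12$, both $W_L+b$ and $W_{1-\varepsilon}$ contain $b$, and (5.5) is the required lower bound. The value $\infty$ is thus reached before $\varepsilon=\frac12$, and it persists for larger $\varepsilon$.

For (5.4), let $H_n(y)=F(y/n)$, so that $b=0$. Then $G_n$ itself satisfies (F), so Lemma 1 applies to $Q_{G_n}$ and gives $M(G_n)=C(G_n)$. Again (5.5) is the required lower bound. $\square$

**Proof of the Corollary:** The breakdown points and the finiteness criterion can be read off the propositions, since $y_2=z_+=\infty$ at $\varepsilon=\alpha$. As $\varepsilon\uparrow\alpha$, the functions $q(t+\varepsilon/2)$ in (5.3) and $q(t)$ in (5.4) converge pointwise on the respective windows $W_L$ to their versions at $\varepsilon=\alpha$. As in (5.5), it follows that $\liminf_{\varepsilon\uparrow\alpha}B^+(\varepsilon)\ge B^+(\alpha)$. Since $B^+$ is nondecreasing, the limit equals $B^+(\alpha)$. $\square$
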